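# How much coupling regularizes front propagation in laminar neural fields with finite noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small-noise expansions predict that coupled layers of a stochastic neural field average their noise, which reduces the variance of the front position. We determine how much of this prediction survives at fixed noise, fixed coupling and arbitrarily long times. We consider $N$ excitatory layers with Heaviside firing rates, on any connected architecture in which all layers are equivalent. The noise is spatially uniform within each layer and enters the threshold as a bounded monotone function of an Ornstein–Uhlenbeck process. Its range and the total coupling must obey an explicit inequality that does not involve $N$.

We prove that the fronts lock and satisfy a central limit theorem, with an exact formula for the diffusion coefficient $D$. For independent noise sources, $D\le C/\log N$ on every such architecture, however weak the coupling. If the threshold is strictly monotone in the noise, $D$ is at least of order $1/N$, and all-to-all coupling attains this order. The logarithm cannot be replaced by a power of $N$ uniformly in the noise. On a ring with fixed weights, a suitable slow noise depending on $N$ makes $D$ exceed the diffusion coefficient of an isolated layer by a factor of order at least $N/(\log N)^5$.

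## I. Introduction

Traveling waves of activity occur in many cortical areas and are thought to carry information about timing and position [1]. The tissue that supports them is noisy, and it consists of layers joined by topographic connections. It is natural to ask whether this organization makes waves more reliable, and how the answer depends on the number of layers and on their wiring.

Kilpatrick [2] studied this question for two layers of a neural field, building on formal expansions for noisy fronts [3] and coupled bumps [4]. For weak noise and weak coupling, the front positions obey a linear stochastic equation. For identical layers with independent noise, coupling halves the long-time variance. The same linear reasoning gives a factor $1/N$ for $N$ equivalent units [5]. Kilpatrick asked for a nonlinear analysis beyond this regime, and for the architectures that represent position most faithfully. Nonlinear phase equations were later derived, again formally and for weak noise and coupling [6].

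Rigorous work on stochastic neural fields has justified the phase description for small noise [7–9], up to times that are exponentially long in the inverse noise intensity [10]. These results rely on the spectral gap of a fixed deterministic wave, and that gap closes when the coupling is weak or the network is long. Random traveling waves and their central limit theorems are known for scalar reaction–diffusion equations [11,12]. We know of no earlier central limit theorem for coupled neural field fronts at fixed noise, and of no variance bound that is uniform over architectures.

We obtain both for the front model of [2] with spatially uniform noise, under the assumptions of Section II. The one change to the noise is that its effect saturates, without which no front survives for all time. Let $\chi$ be the fraction of the noise that the layers share. For a fixed, strictly monotone noise response, we prove

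$$\gamma\Big(\chi+\frac1N\Big)\le D\le C\Big(\chi+\frac1{\log N}\Big),$$

with constants independent of the architecture. All-to-all networks realize the lower order. Rings with independent, slow, $N$-dependent noise come within a power of $\log N$ of the upper bound, and there coupling increases the variance almost $N$-fold.

Our main tool is a random walk that runs backward in time through the layers and records which past fluctuations determine the present position. Such walks were used for the forced Burgers equation by Sinai [13] and for monotone growth models by Chatterjee [14]. The logarithmic gain follows the hypercontractive method of Talagrand [15] and of Benjamini, Kalai and Schramm [16], as in [14]. Our formula for $D$ parallels that of Dunlap, Gu and Komorowski for the periodic KPZ equation [17]. The all-to-all argument borrows the idea of a rank-dependent drift [18]. To apply these ideas, we must show that the fronts stay sharp and that the layers cannot drift apart, although their interaction saturates at large separation.

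Section II describes the model. Section III proves locking, the central limit theorem and the general bounds. Section IV treats all-to-all networks and rings.

## II. Laminar neural field model

For $j=1,\dots,N$ and $x\in\mathbb R$, let

$$\partial_t v_j=-v_j+\sum_{k=1}^N b_{jk}\,w*H\big(v_k-\theta_k(t)\big),\qquad b_{jk}=\delta_{jk}+a_{jk}.\tag{1}$$

Here $H$ is the Heaviside function. The kernel $w$ is even, bounded, continuous and strictly positive, with integral one.

The coupling matrix $a$ is nonnegative and irreducible, with row sums $\kappa$. We assume that the layers are *equivalent*: any layer can be sent to any other by a permutation that preserves $a$. Examples are two symmetric layers, reciprocal or feedforward rings, tori and all-to-all networks. We also allow an isolated layer, with $N=1$ and $\kappa=0$.

Let $B_0,\dots,B_N$ be independent two-sided Brownian motions, and let $\mathcal F_t$ be generated by their increments before time $t$. For $\chi\in[0,1]$ and $\tau>0$, set

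$$\beta_j=\sqrt\chi\,B_0+\sqrt{1-\chi}\,B_j,\qquad \xi_j(t)=\sqrt{2/\tau}\int_{-\infty}^t e^{-(t-s)/\tau}d\beta_j(s),\qquad\theta_j=\Theta(\xi_j).$$

We assume that $\Theta$ is $C^1$ with $-L\le\Theta'\le0$, and that there are numbers $\theta_\pm$ with

$$\theta_-+\kappa\le\Theta\le\theta_+,\qquad \theta_+-\theta_-<\min(\theta_-,\,1-\theta_+).\tag{2}$$

These assumptions hold throughout. The letters $C$ and $\gamma$ denote positive constants that depend only on $w$ and $\theta_\pm$, unless we say otherwise.

To relate (1) to [2], take $\tau=1$ and let $\Theta(\xi)=\theta-\sqrt{\varepsilon/2}\,\xi$ on an interval. Then $u_j=v_j+\sqrt{\varepsilon/2}\,\xi_j$ solves the equation of [2] with additive white noise $\varepsilon^{1/2}d\beta_j$, until some $\xi_j$ leaves that interval. Without saturation, a threshold would eventually become negative and its whole layer would fire. For the values $\theta=0.4$ and $\kappa=0.1$ used in [2], condition (2) allows any amplitude below $1/15$. This is about three standard deviations at $\varepsilon=0.001$. Threshold noise has also been studied as a model in its own right [19].

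Write $W(x)=\int_x^\infty w$, and start from $v_j(x,0)=(1+\kappa)W(x)$. We consider the solution with decreasing profiles, in which layer $j$ is active to the left of a point $X_j(t)$. Setting $X_j(t)=0$ for $t<0$ and integrating (1) gives

$$\theta_j(t)=\sum_k b_{jk}\int_0^\infty e^{-s}\,W\big(X_j(t)-X_k(t-s)\big)\,ds,\qquad t\ge0.\tag{3}$$

Since $w>0$, the contraction principle gives a unique continuous solution for short times. Lemma 1 extends it to all times.

## III. Networks of equivalent excitatory layers

### A. Sharp fronts and a backward walk

Condition (2) prevents a profile from developing a long plateau near threshold, across which its front could jump.

**Lemma 1.** *The solution of (3) is global. There is $V=V(w,\theta_\pm)\ge1$ such that*

$$|X_j(t)-X_j(s)|\le V(1+|t-s|)\qquad\text{for all } j,s,t.\tag{4}$$

*Proof.* The recurrent input $y(x,t)=\int_0^\infty e^{-s}W(x-X_j(t-s))\,ds$ decreases in $x$ and satisfies $\partial_ty=-y+W(x-X_j)$. By (2) and (3), $y(X_j(t),t)\in[\theta_-,\theta_+]$.

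Choose $\alpha<\theta_-$ and $\alpha'>\theta_+$ with $\alpha'-\alpha<\min(\alpha,1-\alpha')$. For small $\eta>0$, the numbers $m_1=(\alpha-\eta)/\alpha'$ and $m_2=(1-\alpha'-\eta)/(1-\alpha)$ lie in $(1/2,1)$. Define

$$\begin{aligned}f_1&=q-m_1p-\eta=(q-\alpha)-m_1(p-\alpha'),\\ f_2&=(1-p)-m_2(1-q)-\eta=m_2(q-\alpha)-(p-\alpha').\end{aligned}$$

Take $l$ so large that

$$W(z+l)\le\min(m_1,m_2)\,W(z)+\eta\qquad\text{for } z\ge-l.$$

This is possible because $W(z+l)$ is small for $z\ge-l/2$, while $W(z+l)\le1/2$ and $W(z)$ is near one for $-l\le z\le-l/2$.

Fix $x$, and evaluate $f_1,f_2$ at $p=y(x,t)$ and $q=y(x+l,t)$. The choice of $l$ and the identity $1-W(z)=W(-z)$ give

$$\dot f_1\le-f_1\ \text{ when }X_j\le x+l,\qquad \dot f_2\le-f_2\ \text{ when }X_j\ge x.$$

They also give $\min(f_1,f_2)\le0$ at $t=0$. On the set where $\min(f_1,f_2)\le0$,

$$q\ge\alpha\ \Rightarrow\ f_2\le0,\ p\ge\alpha';\qquad\quad p\le\alpha'\ \Rightarrow\ f_1\le0,\ q\le\alpha.\tag{5}$$

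This closed set is never left. If $x<X_j<x+l$, both differential inequalities hold for a while. If $X_j\ge x+l$, then $q\ge\alpha$, so $f_2\le0$, and the second inequality holds for a while. The case $X_j\le x$ is symmetric.

Applying (5) at $x=X_j(t)-l$ and at $x=X_j(t)$ yields

$$y(X_j(t)-l,t)\ge\alpha',\qquad y(X_j(t)+l,t)\le\alpha .$$

Since $|\partial_ty|\le1$, the front moves at most $l$ in time $\min(\alpha'-\theta_+,\theta_--\alpha)$. Also $|X_j(0)|\le C$, which proves (4).

By (4), $-\partial_xv_j\ge\gamma$ within distance $2V$ of the front. Hence, for $s,t\ge0$ with $|t-s|\le1$,

$$|X_j(t)-X_j(s)|\le C\big(|\theta_j(t)-\theta_j(s)|+|t-s|\big).\tag{6}$$

The solution can therefore be continued past any finite time. ∎

Call a family of paths *regular* if it satisfies (4). Its *spread* at time $t$ is $\max_jX_j(t)-\min_jX_j(t)$. For two regular families $X,Y$ on the same set of layers, and for $r<t$, put

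$$q_{jk}(t,r)=b_{jk}e^{-(t-r)}\int_0^1w\Big(u\,[X_j(t)-X_k(r)]+(1-u)[Y_j(t)-Y_k(r)]\Big)du,$$

$$S_j(t)=\sum_k\int_{-\infty}^tq_{jk}(t,r)\,dr,\qquad p_{jk}(t,r)=q_{jk}(t,r)/S_j(t).$$

The *backward walk* $(J_n,T_n)$ is the Markov chain that steps from $(j,t)$ to $(k,r)$ with density $p_{jk}(t,r)$. We write $\mathbf E$ for expectation over the walk and $\mathbb E$ for expectation over the noise. Let $g_k(r)$ be the density of the expected number of visits to layer $k$ at time $r$, excluding the starting point. An integer time is *$R$-good* if both families have spread at most $R$ then.

**Lemma 2.** *Start the walk at $(j,t)$, and let $r<t$.*

*(a) We have $\gamma\le S_j\le C$ and $p_{jk}(t,r)\le Cb_{jk}e^{-(t-r)}$. Moreover $\gamma\le\sum_kg_k(r)\le C$. The first position below $r$ is below $r-u$ with probability at most $Ce^{-u}$. For a constant $\ell$, the walk visits $[r,r+\ell]$ with probability at least $1/2$.*

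*(b) Suppose that from time $t_0\le t$ on, $X$ and $Y$ solve (3) with thresholds $\theta^X$ and $\theta^Y$. Put $h=\theta^Y-\theta^X$ and $d=X-Y$, and let $\nu$ be the first $n$ with $T_n<t_0$. Then*

$$d_j(t)=\mathbf E\,d_{J_\nu}(T_\nu)+\mathbf E\sum_{n<\nu}\frac{h_{J_n}(T_n)}{S_{J_n}(T_n)}.\tag{7}$$

*The first term lies between $\min_kd_k(t_0)-C$ and $\max_kd_k(t_0)+C$.*

*(c) Suppose that all $N$ layers are present, and that two walks start above $m$ times that are $R$-good and at least $r+1$. They can be coupled to agree from their first passage below $r$ on, except with probability $Ce^{-\gamma m}$. Here the constants also depend on $R$ and $a$.*

*Proof.* (a) By (4) and the positivity of $w$, the function $q_{jj}(t,r)$ is bounded below on each bounded range of $t-r$. This gives the bounds on $S$ and $p$. Each step therefore has length at least $\gamma$ with conditional probability at least $1/2$. So the expected number of visits to a unit interval is at most $C$, from any starting point.

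Summing the bound on $p$ over the unit intervals above $r$ gives the upper bound on $\sum g_k$ and the overshoot bound. The overshoot bound gives $\ell$. From a point of $(r,r+\ell]$, the next step has density at least $\gamma$ at $r$, which gives the lower bound on $\sum g_k$.

(b) Subtracting the two equations gives

$$d_j(t)=\sum_k\int p_{jk}(t,r)d_k(r)\,dr+h_j(t)/S_j(t).$$

Iterate until step $\nu$. The last claim follows from (4) and the overshoot bound.

(c) Let $n$ be a good time not yet passed by either walk. Each walk visits $[n,n+\ell]$ with probability at least $1/2$. By irreducibility, it can then reach layer $1$ in at most $N$ steps landing in $(n-1,n)$, and next step into $(n-2,n-1)$. All these transition densities are bounded below in terms of $R$ and $a$. Hence the first positions of the two walks below $n-1$ can be made equal with probability at least $\gamma$.

Call this a trial. After a failure, try again at the highest good time below both walks. By (a), the number of good times used up in a trial has a conditional exponential tail. So $m$ good times suffice for $\gamma m$ trials, except with probability $Ce^{-\gamma m}$, and the claim follows. ∎

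### B. Locking of coupled fronts

A group of layers that is far ahead receives no input from the others, while a group far behind receives full input. We use the symmetry of the network to compare two such groups under the same noise.

**Theorem 1.** *There is a regular solution $\bar X$ of (3) for all $t\in\mathbb R$, defined up to a common translation. It is a measurable function of the noise that commutes with time shifts and with the symmetries of $a$. Almost surely, $X_j(t)-\bar X_j(t)$ converges to a limit independent of $j$. In particular, $X_j(t)/t$ tends to a deterministic speed $c$, and the gaps $X_j(t)-X_k(t)$ converge in law.*

*Proof. Stationary limits.* Let $U$ be uniform on $[0,T]$ and independent of the noise. Record the noise seen from time $U$, the paths $X_j(U+\cdot)-X_j(U)$, and the gaps $X_j(U)-X_k(U)$ as elements of $[-\infty,\infty]$. By (4) and (6), these laws have subsequential limits as $T\to\infty$, with the locally uniform topology on paths.

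Every limit is stationary. By dominated convergence it satisfies (3) for all times, with $W(\infty)=0$ and $W(-\infty)=1$. Its layers split into ordered clusters, within which the gaps are finite. The clusters do not change in time, and each has a speed by the ergodic theorem. Let $c_+$ and $c_-$ be the speeds of the leading and trailing clusters.

The spread is nonnegative, so its expected increment over $[U,U+1]$ is at least $-C/T$. This increment extends to a bounded continuous function of the recorded variables. Therefore

$$\mathbb E(c_+-c_-)\ge0.\tag{8}$$

*There is only one cluster.* The noise is ergodic, so it has its original law in almost every ergodic component of the limit. Consider such a component with more than one cluster. Let $X$ denote its solution on the leading cluster $A$.

Apply a symmetry of $a$ to a second copy of the component, so that its trailing cluster $A'$ meets $A$. Let $Y$ be its solution on $A'$. Give both copies the same noise, and make them conditionally independent given that noise. The joint law is stationary.

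On $I=A\cap A'$, absorb the inputs from outside $I$ into the thresholds. A layer outside $A$ gives no input to $X$, and a layer outside $A'$ gives its full input to $Y$. Since $0<W<1$ on $\mathbb R$, we get $h_j\le0$ in (7), with strict inequality if $j$ has an input from outside $I$.

Suppose that the spreads of $X$ on $A$ and of $Y$ on $A'$ are at most $R$ at an integer time $n$. Then these strictly negative $h_j$ are bounded away from zero on $(n-1,n)$. By irreducibility, such a layer can be reached within $I$ from every layer of $I$. As in Lemma 2(c), visits to $(n-1,n)$ thus contribute at most $-\gamma_R<0$ to (7). So

$$d_j(t)\le\max_kd_k(0)+C-\gamma_R\,\#\{\text{such }n\in[1,t]\}.$$

For large $R$ these times have positive mean frequency, and hence $c_+<c_-$ in this component. Components with one cluster have $c_+=c_-$. By (8), there is almost surely only one cluster.

*Uniqueness.* Take two stationary one-cluster solutions with the same noise, conditionally independent given that noise. By recurrence, for some random $R$ there are infinitely many negative $R$-good times. Use (7) with $h=0$, and let $t_0\to-\infty$ along these times.

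The exit value $d_{J_\nu}(T_\nu)-d_1(t_0)$ has a second moment bounded in terms of $R$. Lemma 2(c) and the Cauchy–Schwarz inequality give $d_j(t)=d_k(t')$ for all $j,k,t,t'$. Thus conditionally independent copies agree up to translation. The stationary solution is therefore a unique function $\bar X$ of the noise, and uniqueness gives the stated symmetries.

*Convergence.* Every limit above has finite spread, so

$$\lim_{R\to\infty}\limsup_{T\to\infty}\mathbb P(\text{the spread of }X\text{ at time }U\text{ exceeds }R)=0.$$

The same holds for $\bar X$. Hence, almost surely, the pair $X,\bar X$ has infinitely many positive $R$-good times for some $R$. Equation (7) with $t_0=0$ and Lemma 2(c) now show that $d_j(t)-d_k(t')\to0$ as $t,t'\to\infty$. The remaining claims follow from the ergodic theorem and stationarity. ∎

### C. Diffusion of the locked front

Take $Y=X$ in the definition of the walk, and write $g^{j,t}_k(r)$ for the visit density from $(j,t)$. By Lemma 2(a), steps that start above $r+u$ contribute at most $Ce^{-u}$ to this density. The rest is determined by the first position below $r+u$.

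For $\bar X$, Lemma 2(c) therefore shows that the visit density converges as $t\to\infty$. The limit $\bar g_k(r)$ is stationary and does not depend on $j$. By Theorem 1, on windows $[r,r+u']$ of fixed length, the transition kernels of $X$ and $\bar X$ become close in total variation, in probability as $r\to\infty$. Taking first $u$ and then $u'$ large, we obtain

$$g_k^{j,t}(r)-\bar g_k(r)\to0\quad\text{in probability as }r\to\infty,\ t-r\to\infty.\tag{9}$$

Let $\bar S_k$ be the normalizing factor for $\bar X$, and define

$$G_k(r)=\frac{\bar g_k(r)\,|\Theta'(\xi_k(r))|}{\bar S_k(r)},\qquad \pi_k(s)=\sqrt{2/\tau}\int_s^\infty e^{-(r-s)/\tau}G_k(r)\,dr.$$

The weight $\pi_k(s)$ is the eventual displacement per unit kick to $\beta_k$ at time $s$. By Lemma 2(a),

$$\pi_k\ge0,\qquad\sum_k\pi_k\le\Lambda:=CL\sqrt\tau.\tag{10}$$

**Theorem 2.** *Let $\mu_k=\mathbb E[\pi_k(0)\mid\mathcal F_0]$ and*

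$$D=(1-\chi)\sum_k\mathbb E\,\mu_k^2+\chi\,\mathbb E\Big(\sum_k\mu_k\Big)^2.\tag{11}$$

*For every layer $j$, we have $t^{-1}\operatorname{Var}X_j(t)\to D$. Moreover, $(X_j(t)-\mathbb EX_j(t))/\sqrt t$ converges in law to a centered Gaussian of variance $D$.*

We use two standard facts [20]. Let $F$ be a bounded functional of the $B_k$ that is Lipschitz along Cameron–Martin shifts, with derivative $\partial_{k,s}F$. Then

$$F-\mathbb EF=\sum_{k=0}^N\int\mathbb E[\partial_{k,s}F\mid\mathcal F_s]\,dB_k(s),\tag{12}$$

$$\operatorname{Var}F\le\int_0^1\sum_{k=0}^N\int\|\partial_{k,s}F\|_{1+\rho}^2\,ds\,d\rho.\tag{13}$$

The first is the Clark–Ocone formula. The second combines the Gaussian covariance identity with Nelson's hypercontractive inequality.

*Proof of Theorem 2.* Apply (7) with $t_0=0$ to $X$ and to the solution with shifted noise. The exit term vanishes, so $X_j(t)$ is Lipschitz along Cameron–Martin shifts. Letting the shift tend to zero, its derivative with respect to $d\beta_k(s)$ is

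$$\pi_k^{j,t}(s)=\sqrt{2/\tau}\ \mathbf E\sum_{n<\nu}\mathbf 1_{\{J_n=k,\,T_n\ge s\}}\,e^{-(T_n-s)/\tau}\,\frac{|\Theta'(\xi_k(T_n))|}{S_k(T_n)}.$$

Thus $\partial_{k,s}X_j(t)=\sqrt{1-\chi}\,\pi_k^{j,t}(s)$ for $k\ge1$, and $\partial_{0,s}X_j(t)=\sqrt\chi\sum_k\pi^{j,t}_k(s)$.

The term $n=0$ and the times $s<0$ make bounded contributions to the square integral in $s$. By (9) and bounded convergence,

$$\sum_k\int_{-\infty}^t\mathbb E\big|\pi_k^{j,t}(s)-\mathbf 1_{\{s\ge0\}}\pi_k(s)\big|^2ds=o(t).\tag{14}$$

By (12), $X_j(t)-\mathbb EX_j(t)$ differs by $o(\sqrt t)$ in $L^2$ from

$$M_t=\sum_k\int_0^t\mathbb E[\pi_k(s)\mid\mathcal F_s]\,d\beta_k(s).$$

The integrands are bounded, stationary and ergodic. Hence $\mathbb EM_t^2=Dt$, and $\langle M\rangle_t/t\to D$ almost surely. The martingale central limit theorem completes the proof. ∎

As a check, take $w=e^{-|x|}/2$ and $\tau=1$, and evaluate the weights on the noiseless wave with $|\Theta'|=\sqrt{\varepsilon/2}$. Then (11) becomes

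$$\frac{\varepsilon(1+\kappa)^2}{4\theta^4}\Big(\chi+\frac{1-\chi}N\Big).$$

For $N=2$ and $\kappa\to0$, this is the coefficient found in [2]. At finite noise the weights are random, and they may concentrate on a few layers.

### D. Bounding the diffusion coefficient

Let $\Gamma=\mathbb E\sum_kG_k(0)$. By (9),

$$\Gamma=\lim_{t\to\infty}\frac1t\,\mathbb E\,\mathbf E\sum_{n<\nu}\frac{|\Theta'(\xi_{J_n}(T_n))|}{S_{J_n}(T_n)}.\tag{15}$$

**Theorem 3.** *For every $N\ge2$ and every architecture allowed in Section II,*

$$2\tau\Gamma^2\Big(\chi+\frac{1-\chi}N\Big)\le D\le CL^2\tau\Big(\chi+\frac1{\log N}\Big),$$

*where $C$ depends only on $w$ and $\theta_\pm$. If $\Theta'<0$ everywhere, then $\Gamma$ has a positive lower bound depending only on $w,\theta_\pm,\Theta$ and $\tau$.*

*Proof.* By Theorem 1, the $\pi_k(0)$ have a common law, with mean $\sqrt{2\tau}\,\Gamma/N$. Jensen's inequality in (11) gives the lower bound.

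By (10), $0\le\pi_k\le\Lambda$ and $\mathbb E\pi_k\le\Lambda/N$. So $\|\pi_k\|^2_{1+\rho}\le\Lambda^2N^{-2/(1+\rho)}$. Divide (13) by $t$ and use (14):

$$D\le\chi\Lambda^2+\Lambda^2\int_0^1N^{-(1-\rho)/(1+\rho)}d\rho\le\Lambda^2\Big(\chi+\frac2{\log N}\Big).$$

To bound $\Gamma$ below, we show that the walk cannot stay where $|\xi|$ is large. Start it at an integer time $t$. By Lemma 2(a), it visits on average at least $\gamma_1t$ of the unit intervals in $[0,t]$, for a constant $\gamma_1>0$. Choose an integer $K$ so large that $\nu>Kt$ has probability at most $\gamma_1/4$.

The first $Kt$ steps have density at most $C^{Kt}$ with respect to the chain with kernel $b_{jk}e^{-s}/(1+\kappa)$. That chain is independent of the noise. Fix $m=\lceil\gamma_1t/2\rceil$ of its points lying in distinct unit intervals. The values of $\xi$ at these points form a Gaussian vector whose covariance has norm at most $3+2\tau$. They all exceed $M$ in modulus with probability at most $2^{m/2}e^{-M^2m/(12+8\tau)}$.

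There are at most $2^{Kt+1}$ choices of the points. So for a large constant $M$, the probability that our walk has $m$ such visits in its first $Kt$ steps tends to zero. It therefore makes on average at least $(\gamma_1/4-o(1))t$ visits with $|\xi|\le M$. By (15), $\Gamma\ge\gamma\min_{|\xi|\le M}|\Theta'(\xi)|$. ∎

## IV. All-to-all and ring networks

### A. All-to-all coupling attains the averaging law

**Theorem 4.** *Let $a_{jk}=\kappa/N$ for all $j,k$, with $\kappa>0$. Then*

$$D\le C(\chi+1/N),$$

*where $C$ depends on $w,\theta_\pm,\kappa,L$ and $\tau$, but not on $N$ or $\chi$. If $\Theta'<0$ everywhere, $D$ is therefore of exact order $\chi+1/N$.*

The walk enters a given layer at rate $O(1/N)$, but it can be trapped there while that layer is far from the others. We must bound these episodes uniformly in $N$.

*Proof.* Constants may depend on the listed parameters. We may assume $N\ge2$. Every layer receives the same interlaminar input

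$$\Phi(x,t)=\frac\kappa N\sum_i\int_0^\infty e^{-s}W(x-X_i(t-s))\,ds .$$

Let $F_{jk}(t)$ be the fraction of layers $i$ with $X_k(t)\le X_i(t)\le X_j(t)$.

*Distant fronts attract.* Consider a block $[t_0,t_0+T]$ with $T\ge\max(1,2\tau)$, and let $R=4V(1+T)$. Write $\mathbb E_0$ for expectation given $\mathcal F_{t_0}$. Let $\Delta$ be the increment of $X_j-X_k$ over the block, and put $\sigma_{jk}=|\xi_j|+|\xi_k|$. We claim that if $X_j(t_0)-X_k(t_0)\ge R$, then

$$\mathbb E_0\Delta\le K\big(1+\sigma_{jk}(t_0)\big)-\gamma\,\mathbb E_0\int_{t_0}^{t_0+T}F_{jk}(r)\,dr,\tag{16}$$

with $K$ and $\gamma$ independent of $T$.

Let $\phi\in[0,\kappa]$ be the value of $\Phi(\cdot,t_0)$ midway between the two fronts. By (4), throughout the block,

$$\Phi(X_j(r),r)\le\phi\le\Phi(X_k(r),r).$$

Let $Y_j$ be the front of an isolated layer with threshold $\theta_j-\phi$, equal to zero before $t_0$. Define $Y_k$ in the same way. Both are regular by Lemma 1.

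Apply (7) on a single layer to $X_j-X_j(t_0)$ and $Y_j$, and likewise for $k$. In each case $h$ has a fixed sign, and the visit density is at least $\gamma$. Hence

$$\Delta\le C+(Y_j-Y_k)(t_0+T)-\gamma\int_{t_0}^{t_0+T}\big[\Phi(X_k(r),r)-\Phi(X_j(r),r)\big]dr.$$

The two fronts stay at least one unit apart. By (4), each layer between them contributes at least $\gamma/N$ to the bracket.

Given $\mathcal F_{t_0}$, the paths $Y_j$ and $Y_k$ are the same functional of Ornstein–Uhlenbeck processes started at $\xi_j(t_0)$ and $\xi_k(t_0)$. To compare their means, drive both processes by one Brownian motion and use (7). The means differ by at most $C|\xi_j(t_0)-\xi_k(t_0)|$, which proves (16).

*A Lyapunov function.* Put $\eta=R^{-2}$ and

$$e_{jk}=e^{\eta(X_j-X_k)},\qquad P_{jk}=e_{jk}(1+4K\eta\,\sigma_{jk}).$$

Since $|\Delta|\le R/2$, we have $e^{\eta\Delta}\le1+\eta\Delta+\eta$. During a block, $e_{jk}$ changes by a factor of at most two. Also $\mathbb E_0\sigma_{jk}(t_0+T)\le\sigma_{jk}(t_0)/4+2$. With unmarked quantities evaluated at $t_0$, (16) gives

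$$\mathbb E_0P_{jk}(t_0+T)-P_{jk}\le\eta\,e_{jk}(17K+1-K\sigma_{jk})-\frac{\gamma\eta}2\,\mathbb E_0\!\int_{t_0}^{t_0+T}\!e_{jk}(r)F_{jk}(r)\,dr+C.\tag{17}$$

The final constant makes (17) valid also when $X_j-X_k<R$, because then $e_{jk}\le2$.

Fix a layer $o$, and define

$$\omega_{jk}=\frac{\mathbf 1_{\{j=o\}}+\mathbf 1_{\{k=o\}}}N+\frac1{N^2},\qquad Z=\sum_{j,k}\omega_{jk}e_{jk},\qquad P=\sum_{j,k}\omega_{jk}P_{jk}.$$

With $e_\pm=N^{-1}\sum_ie^{\pm\eta X_i}$, we have $Z=e^{\eta X_o}e_-+e^{-\eta X_o}e_++e_+e_-\ge1$.

The leading $\lceil N/3\rceil$ fronts carry at least a third of $e_+$, and the trailing $\lceil N/3\rceil$ carry at least a third of $e_-$. If $j$ is in the first group and $k$ in the second, then $F_{jk}\ge1/3$. So

$$e_+e_-\le27N^{-2}\sum_{j,k}e_{jk}F_{jk}.$$

If $o$ is in the leading group, then $e^{\eta X_o}e_-\le9N^{-1}\sum_ke_{ok}F_{ok}$. Otherwise $e^{\eta X_o}\le3e_+$. Treating $e^{-\eta X_o}e_+$ in the same way, we find that in every configuration

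$$Z\le189\sum_{j,k}\omega_{jk}e_{jk}F_{jk}.$$

Now sum (17) against $\omega$. For a sufficiently large fixed $T$,

$$\mathbb E_0P(t_0+T)\le(1-\eta)P(t_0)+C.\tag{18}$$

*Trapping is short.* Call a time $nT$ *close* if $P(nT)\le2C/\eta$, with $C$ from (18). Let $m(r,r')$ count the close times in $[r,r']$.

At a time that is not close, (18) contracts the conditional mean of $P$ by the factor $1-\eta/2$. At a close time, that mean grows by at most a constant factor, since $P\ge1$. So for a constant $A>1$, the process

$$(1-\eta/2)^{-n}A^{-\#\{\text{close times among the first }n\}}\,P$$

is a supermartingale, counting from any initial block. By (18), $\mathbb EP(nT)$ is bounded. Hence

$$\mathbb E\,A^{-m(r,r')}\le Ce^{-\gamma(r'-r)},\qquad 0\le r\le r'.\tag{19}$$

At a close time, at least $N/4$ other fronts lie within a constant distance of $X_o$. A walk in layer $o$ that approaches such a time therefore leaves the layer with probability at least $\gamma$. Counting trials as in Lemma 2(c), it stays in layer $o$ from $r'$ down to $r$ with probability at most $Ce^{-\gamma m(r,r')}$. Since steps have exponential tails, the visit density at $r$ during that stay obeys a bound of the same form.

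Start the walk in a layer $j\ne o$. By Lemma 2(a), its entries into layer $o$ have density at most $C/N$. Decomposing at the most recent entry gives

$$g_o^{j,t}(r)\le\frac CN\Big(1+\int_r^\infty e^{-\gamma m(r,r')}dr'\Big).$$

By (19) and the inequalities of Jensen and Minkowski, the right side has $L^2$ norm at most $C/N$. By (9), $\|\pi_o(0)\|_2\le C/N$. Substituting this and (10) into (11) proves the theorem. ∎

### B. A ring can amplify the variance

On a ring, one layer with a lowered threshold can set the pace of the whole network. If such events are rare and last long, adding layers makes them more frequent without weakening their effect.

**Theorem 5.** *Let $w=e^{-|x|}/2$ and $\chi=0$. Couple the layers in a ring, with $a_{j,j\pm1}=\kappa/2$. Fix $\theta$ and $\kappa$ with*

$$0<\kappa<\min(\theta/2,\,1-\theta),\qquad\theta<(1+\kappa)/2,$$

*for example $\theta=0.4$ and $\kappa=0.1$. For every large $N$ there is $\tau_N$ with the following property. For each $\tau\ge\tau_N$, there is a $C^1$ function $\Theta$ with $-1\le\Theta'\le0$ and $0\le\theta-\Theta\le(\log N)^{-1/2}$ such that*

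$$D\ge\frac{\gamma\,\tau}{(\log N)^5},\qquad\text{while an isolated layer has}\qquad D_1\le\frac{C\tau}N .$$

*The constants depend only on $\theta$ and $\kappa$.*

*Proof.* Let $Q$ be the standard Gaussian tail function. Define $\lambda_N$ by $NQ(\lambda_N)=1$, so that $\lambda_N^2\sim2\log N$, and put $\delta=1/\lambda_N$.

Choose a $C^1$ function $\varphi$ with $0\le\varphi'\le1$ that equals $0$ on $(-\infty,0]$ and $\delta$ on $[2\delta,\infty)$. For $\lambda\ge\lambda_N$, let $\Theta_\lambda(\xi)=\theta-\varphi(\xi-\lambda)$. For large $N$, these functions satisfy (2) with fixed $\theta_\pm$. We will show that one of them has the stated property.

For an isolated layer, $G\le C\mathbf 1_{\{\xi>\lambda\}}$. Hence $D_1\le\mathbb E\pi^2\le C\tau Q(\lambda)\le C\tau/N$ for every $\lambda\ge\lambda_N$.

*One layer accelerates the ring.* The noiseless speed is $c_0=(1+\kappa)/(2\theta)-1>0$. Put $\mathcal H(c,z)=\int_0^\infty e^{-s}W(cs+z)\,ds$, as in [2]. For the exponential kernel,

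$$W(y)=\tfrac12e^{-y}-(\cosh y-1)\mathbf 1_{\{y<0\}}.$$

So for $c\ge c_0$ and $|z|\le1$,

$$\mathcal H(c,z)\ge\frac{e^{-z}}{2(1+c)}-C|z|^3.$$

For a layer $o$ and a small slope $\zeta\ge0$, define

$$Y_j(t)=c_1t-\zeta\operatorname{dist}(j,o),\qquad c_1=c_0+\frac{\kappa\zeta^2}{8\theta}.$$

This family is regular, after enlarging $V$. Every layer $j\ne o$ has one neighbor ahead by $\zeta$, and its other neighbor is at most $\zeta$ behind. So for $j\ne o$, the right side of (3) is at least

$$\frac{1+\kappa\cosh\zeta}{2(1+c_1)}-C\zeta^3\ge\theta .$$

For $j=o$ it is at least $\theta-C\zeta$. Take $\zeta=\gamma\delta$, so that this is at least $\theta-\delta$.

Suppose that $\xi_o\ge\lambda+2\delta$ throughout an interval of length $T$. Then $h\ge0$ in (7), and $\min_jX_j$ increases by at least $c_1T-\zeta N-C$ over the interval. Taking $\zeta=0$ shows that it always increases by at least $c_0T-C$.

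Now let $\lambda=\lambda_N$. As $\tau\to\infty$ with $T$ fixed, the probability that some layer satisfies the condition tends to $1-(1-Q(\lambda_N+2\delta))^N\ge\gamma$. Choose $T$ large, and then $\tau_N$ large. For $\tau\ge\tau_N$, the speed $c(\lambda)$ satisfies

$$c(\lambda_N)\ge c_0+\gamma\lambda_N^{-2}.$$

By (7) and (15), $c(\lambda_N)-c(\lambda)=\int_{\lambda_N}^\lambda\Gamma(\lambda')\,d\lambda'$. Also by (7), $0\le c(\lambda)-c_0\le CNQ(\lambda)$, which tends to zero as $\lambda\to\infty$. Therefore

$$\int_{\lambda_N}^\infty\Gamma(\lambda)\,d\lambda\ge\gamma\lambda_N^{-2}.\tag{20}$$

*A response carried by rare events forces a large variance.* Let $E_k=\{\xi_k(0)>\lambda-1/\lambda\}$. This event belongs to $\mathcal F_0$ and has probability at most $CQ(\lambda)$. By (11) and the Cauchy–Schwarz inequality,

$$\sum_k\mathbb E[\pi_k(0)\mathbf 1_{E_k}]\le C\sqrt{D(\lambda)\,NQ(\lambda)}.$$

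The function $G_k(r)$ is bounded by $C$, and it vanishes unless $\xi_k(r)>\lambda$. For $0\le r\le\tau/(16\lambda^4)$,

$$\mathbb P\big(|\xi_k(r)-\xi_k(0)|\ge1/\lambda\big)\le2e^{-4\lambda^2}.$$

Keeping only these $r$ in the definition of $\pi_k(0)$ gives

$$\sum_k\mathbb E[\pi_k(0)\mathbf 1_{E_k}]\ge\gamma\sqrt\tau\,\lambda^{-4}\big(\Gamma(\lambda)-CNe^{-4\lambda^2}\big).$$

Since $NQ(\lambda)\le e^{-\lambda_N(\lambda-\lambda_N)}$, the two estimates imply

$$\Gamma(\lambda)\le C\lambda^4e^{-\lambda_N(\lambda-\lambda_N)/2}\sqrt{D(\lambda)/\tau}+CNe^{-4\lambda^2}.$$

Integrate in $\lambda$ and use (20):

$$\gamma\lambda_N^{-2}\le C\lambda_N^3\sup_{\lambda\ge\lambda_N}\sqrt{D(\lambda)/\tau}+CN^{-6}.$$

Hence some $\lambda\ge\lambda_N$ has $D(\lambda)\ge\gamma\tau\lambda_N^{-10}$. As $\lambda_N^2\sim2\log N$, this proves the theorem. ∎

## V. Discussion

For the networks considered here, the regularization found in [2] persists at finite noise. With any fixed independent noise, the diffusion coefficient tends to zero as layers are added, uniformly in the wiring and in the coupling strength allowed by (2). The time needed to reach the diffusive regime is not uniform, and we have not estimated it.

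The size of the gain depends on the architecture, although the linear theory gives the same factor $1/N$ for every network of equivalent layers. For strictly monotone $\Theta$, no such network improves on that order, and all-to-all coupling achieves it. A ring exposed to rare, slow fluctuations can be much less reliable than a single layer. Formula (11) locates the difference: the variance is governed by how strongly the influence on the front is concentrated at each instant.

Several questions remain open. The noise in Theorem 5 depends on $N$. For a fixed noise on a long ring, the result of [17] for the KPZ equation suggests that $D$ is of order $N^{-1/2}$, while we prove only the bounds of Theorem 3. Our arguments use monotonicity and exact translation symmetry, so they do not cover spatially structured noise or the traveling pulses of [2]. We have also not treated smooth firing rates or parameters outside (2).

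## References

1. L. Muller, F. Chavane, J. Reynolds and T. J. Sejnowski, Nat. Rev. Neurosci. **19**, 255 (2018).
2. Z. P. Kilpatrick, *Coupling layers regularizes wave propagation in laminar stochastic neural fields*, arXiv:1311.2607.
3. P. C. Bressloff and M. A. Webber, SIAM J. Appl. Dyn. Syst. **11**, 708 (2012).
4. Z. P. Kilpatrick, Front. Comput. Neurosci. **7**, 82 (2013).
5. N. Masuda, Y. Kawamura and H. Kori, New J. Phys. **12**, 093007 (2010).
6. P. C. Bressloff and Z. P. Kilpatrick, *Nonlinear Langevin equations for wandering patterns in stochastic neural fields*, arXiv:1410.1475.
7. J. Krüger and W. Stannat, SIAM J. Appl. Dyn. Syst. **13**, 1293 (2014).
8. E. Lang, *A multiscale analysis of traveling waves in stochastic neural fields*, arXiv:1508.00919.
9. J. Inglis and J. MacLaurin, *A general framework for stochastic traveling waves and patterns, with application to neural field equations*, arXiv:1506.08644.
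10. J. MacLaurin, arXiv:2006.12627; Z. P. Adams and J. MacLaurin, arXiv:2210.10681.
11. W. Shen, J. Dynam. Differential Equations **16**, 1011 (2004).
12. J. Nolen, SIAM J. Math. Anal. **43**, 153 (2011).
13. Ya. G. Sinai, J. Stat. Phys. **64**, 1 (1991).
14. S. Chatterjee, *Superconcentration in surface growth*, Random Structures Algorithms **62**, 304 (2023).
15. M. Talagrand, Ann. Probab. **22**, 1576 (1994).
16. I. Benjamini, G. Kalai and O. Sch Schramm, Ann. Probab. **31**, 1970 (2003).
17. A. Dunlap, Y. Gu and T. Komorowski, *Fluctuation exponents of the KPZ equation on a large torus*, arXiv:2111.03650.
18. S. Pal and J. Pitman, Ann. Appl. Probab. **18**, 2179 (2008).
19. R. Thul, S. Coombes and C. R. Laing, J. Math. Neurosci. **6**, 3 (2016).
20. D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. (Springer, 2006); O. Enchev and D. W. Stroock, Ann. Probab. **21**, 25 (1993).
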